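# Under Worst-Case Pricing, a Polynomially Bounded Phase I Algorithm Needs Room for Exactly 2m − 1 Columns

Claude

*Autonomous unpublished manuscript*

**Abstract:** Let $P_j$ be unit vectors in $R^m$, $m\ge2$, whose convex hull contains the ball of known radius $r$ about the origin. We study column generation for the Phase I problem

$$\sum P_jx_j=0,\qquad \sum x_j=1,\qquad x_j\ge0. \tag{1}$$

A pricing routine answers each price vector $y$ with some column satisfying $y^TP_j\le-r\|y\|$. It may choose that column adversarially, knowing the history of the run. The algorithm has room for $k$ columns and must build its answer from those it has kept. Its computation is otherwise unrestricted.

We prove that an iteration count polynomial in $m$ and $\log(1/r)$ is attainable if and only if $k\ge2m-1$. With $2m-1$ columns, an exact solution is found in $O(m^4\log(m/r))$ iterations in real arithmetic. For $r\le1/26$, an algorithm with one column fewer needs more than $1/(26r)$ iterations merely to reduce the residual to $r$. For $m+1\le k\le\frac32m-1-\log_2\log_2(1/r)$, that task takes $\Theta(r^{-2})$ iterations, so von Neumann's rate is optimal. For $k=m+1$ and fixed $m\ge4$, the best exponent of $1/r$ lies between $2-(2/3)^{m-4}$ and $2-3\cdot4^{-m}$.

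---

Von Neumann's algorithm of 1948 reduces the residual $\|\sum P_jx_j\|$ to $r$ in about $1/r^2$ iterations. Its convergence proof uses only the sign of the entering column's price, so any improving column will do. Dantzig [1] obtained an exact solution in $4(m+1)^3/r^2$ iterations by surrounding the origin with $m+1$ approximate solutions. Both bounds are exponential in the number of digits of $r$.

A solution of (1) needs only $m+1$ columns, and von Neumann's rate can be attained without ever holding more. Known polynomial methods of column generation hold more. We ask how many columns are needed to pass from a converging algorithm to a polynomial one.

**The Rules:** An algorithm of *capacity* $k$ starts with no columns. At the start of each iteration it holds at most $k-1$. It chooses $y\ne0$ and receives a unit vector $P$ with

$$y^TP\le-r\|y\|. \tag{2}$$

It now holds at most $k$ columns and may discard any of them. It may compute and remember whatever it likes, but its answer must be a convex combination of columns that it holds.

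A column satisfying (2) exists for every $y$ exactly when the convex hull contains the ball of radius $r$, which is Dantzig's hypothesis. We assume nothing else about the pricing routine. It may look at the columns held, and it need not return a discarded column a second time. This is the worst case when a column stands for a large object, such as a schedule or a policy, produced by a heuristic.

For $m\ge2$ and $0<r<1$, let $T_k(m,r)$ be the least number of iterations in which some algorithm of capacity $k$ is sure to hold a convex combination of norm at most $r$.

**Sufficiency Theorem:** *A deterministic algorithm of capacity $2m-1$ solves (1) exactly in $O(m^4\log(m/r))$ iterations. It uses a number of real arithmetic operations and square roots polynomial in $m$ and $\log(1/r)$.*

**Necessity Theorem:** *Let $r\le1/26$.*

*(a) If $k\le2m-2$, then $T_k(m,r)>1/(26r)$.*

*(b) If $\ell=3m-2k-1\ge1$, then $T_k(m,r)\ge c\,r^{-2+(2/3)^{\ell-1}}$, where $c>0$ is an absolute constant.*

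**Fixed Dimension Theorem:** *$T_{m+1}(m,r)\le\min\{\lceil r^{-2}\rceil,\ 1+4r^{-2+3\cdot4^{-m}}\}$.*

When $\ell-1\ge2\log_2\log_2(1/r)$, the factor $r^{(2/3)^{\ell-1}}$ is at least $1/2$. For $r\le1/26$ the three theorems therefore give the following, with absolute constants.

| Capacity | Iterations $T_k(m,r)$ |
|---|---|
| $m+1\le k\le\frac32m-1-\log_2\log_2(1/r)$ | $\Theta(r^{-2})$ |
| $k\le2m-2$ | $\Omega(r^{-1})$ |
| $k\ge2m-1$ | $O(m^4\log(m/r))$ |

Epelman and Freund [2] proved that von Neumann's algorithm converges linearly, but with a rate governed by $r^2$. Bounds logarithmic in $1/r$ come from cutting plane and rescaling methods [3, 4]. Vaidya's method [5] retains only $O(m)$ cuts, and Anstreicher [6] reduced this to about 25 per dimension. The $r^{-2}$ lower bounds for Dantzig–Wolfe and Frank–Wolfe methods [7, 8] allow exact pricing and unlimited capacity, but they require a dimension polynomial in $1/r$. Under our rules, dimension $O(\log\log(1/r))$ is enough. Blanchard's lower bounds [9] restrict bits of memory, which we leave free.

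The number $2m-1$ has a geometric source. After normalization, the price vectors not yet excluded by the held columns form a polyhedron of dimension $m-1$. By Steinitz's theorem, $2(m-1)$ of the inequalities of a bounded polyhedron suffice to keep it bounded, and a box needs them all. (See [10] for quantitative versions.) One further place is needed for the entering column. The difficulty in the Sufficiency Theorem is to discard a column at nearly every iteration without losing the progress made.

Our algorithm borrows three ideas. It measures progress by the volume of an enclosing simplex, as Yamnitsky and Levin [11] do. It makes exchanges that increase a determinant, as in [12]. Between exchanges it takes short steps of von Neumann's type and corrects them with a basis, in the spirit of [1].

**The Basic Cycle:** Put $d=m-1$ and write $P_j=(a_j,h_j)$ with $a_j\in R^d$. The algorithm keeps a list of at most $2d+1$ *items*. Item $j$ has a vector $a_j$ with $0<\|a_j\|\le1$, a cost $c_j$ to be specified later, and a weight $x_j>0$. These satisfy

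$$\sum a_jx_j=0,\qquad \rho:=\sum c_jx_j\ \ge\ r\sum x_j. \tag{3}$$

A set $B$ of $d$ items with independent vectors is called the basis. Define

$$\Phi=\log\bigl|\det[x_ia_i]_{i\in B}\bigr|-d\log(\rho/d).$$

This is unchanged when all the weights are multiplied by a common factor. By Hadamard's inequality and the inequality of the means, the determinant is at most $(\sum x_j/d)^d$ in absolute value. Hence (3) gives

$$\Phi\le d\log(1/r). \tag{4}$$

Let $M=2m^{3/2}$ and $\delta=1/(100M)$. A cycle begins by scaling the weights so that $\rho=d$. Call these weights $\bar x_j$, and fix the matrix $V=[\bar x_ia_i]_{i\in B}$ for the whole cycle. As the weights change, put $u_i=x_i/\bar x_i-1$ for $i\in B$, and

$$g=\sum_{i\in B}u_i-(\rho-d),\qquad \mu=\sum_{j\notin B}x_j\|V^{-1}a_j\|,\qquad F=g+\delta\mu-\|u\|^2. \tag{5}$$

The weights are changed continuously by two kinds of move. Both preserve the equation in (3). An item whose weight falls to zero is discarded.

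*Reduction move, made when there are $2d+1$ items.* The $d+1$ nonbasic vectors satisfy a relation $\sum\xi_ja_j=0$ with $\xi\ne0$. Along $x+t\xi$ the vector $u$ is constant, so $F$ is affine in $t$. Choose the sign of $\xi$ so that $F$ does not decrease, and increase $t$ until a weight vanishes.

*Pricing move, made when there are at most $2d$ items.* Solve for $w\in R^d$ the equations

$$\bar x_i(a_i^Tw+c_i)=1-2u_i,\qquad i\in B. \tag{6}$$

Obtain a new item $(a,c)$ such that, with $v=V^{-1}a$,

$$a^Tw+c\le\tfrac14\delta\|v\|. \tag{7}$$

We show below how one call to the pricing routine supplies it. Raise its weight $t$ from $0$ to $\delta/(2\|v\|)$, while changing the basic weights so that $u$ becomes $u-tv$.

The cycle ends at the first moment when $g\ge1/10$ or $\mu\ge M$. This may happen at its start or in the middle of a move. If $\mu\ge M$, we then choose $j\notin B$ and $i\in B$ to maximize $x_j|(V^{-1}a_j)_i|$ and put $j$ into the basis in place of $i$. This exchange alters no weights.

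**Fact 1.** *Provided the inequality in (3) continues to hold, a cycle ends after at most $\delta^{-2}$ pricing moves and increases $\Phi$ by at least $1/60$.*

**Proof:** Every reduction move terminates, because if no weight decreases then $\mu$ increases to $M$. For a pricing move, (6) and $a=Vv$ give

$$\Delta\rho=t\Bigl(c-\sum v_i\bar x_ic_i\Bigr)=t\Bigl(a^Tw+c-\sum v_i+2u^Tv\Bigr).$$

Thus $\Delta g=-t(a^Tw+c)-2t\,u^Tv$. Writing $\lambda=t\|v\|$ and using (7),

$$\Delta F=-t(a^Tw+c)+\delta\lambda-\lambda^2\ \ge\ \tfrac34\delta\lambda-\lambda^2.$$

The right side is nonnegative for $0\le\lambda\le\delta/2$, and it equals $\delta^2/8$ when the move is completed. Since $F\ge0$ at the start, $F\ge0$ throughout.

Suppose first that $\mu<M$ at the start. Then $g\le1/10$ and $\delta\mu\le1/100$ throughout, so

$$F\le0.11,\qquad \|u\|^2\le g+\delta\mu\le0.11<1/9. \tag{8}$$

The basic weights therefore stay positive, and there are at most $0.88\,\delta^{-2}+1\le\delta^{-2}$ pricing moves.

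For $|u_i|\le1/3$ we have $\log(1+u_i)\ge u_i-\frac34u_i^2$. Also $d\log(\rho/d)\le\rho-d$. Before the exchange, if there is one, we thus have

$$\Delta\Phi\ \ge\ g-\tfrac34\|u\|^2\ \ge\ \tfrac14g-\tfrac34\delta\mu. \tag{9}$$

If the cycle ends with $\mu<M$, then $g=1/10$, and (9) is at least $0.0175>1/60$.

If it ends with $\mu\ge M$, then (9) is at least $-0.01$, because $g\ge-\delta\mu$. There are at most $m$ nonbasic items, so the chosen pair has $x_j|(V^{-1}a_j)_i|\ge M/(m\sqrt d)\ge2$. By Cramer's rule, the exchange multiplies the absolute value of the determinant by at least $2/(1+u_i)\ge3/2$. The net gain exceeds $1/60$.

Finally, if $\mu\ge M$ at the start, there are no moves, and the exchange alone gains at least $\log2$. ∎

**Proof of the Sufficiency Theorem:** There are two stages. They use only (2) and $\|P\|\le1$.

*Stage I brackets the origin in the first $d$ coordinates.* Give every item the cost $r$, so that the inequality in (3) holds with equality. Let $\eta=r\delta/(8d)$. Start with $d+1$ artificial items. The basic ones are $\eta$ times the coordinate vectors, each with weight 1. The last is $-(\eta/d)(1,\dots,1)$, with weight $d$. Initially $\Phi=d\log(\eta/(2r))$.

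At the start of each cycle, examine the rows of $V^{-1}$. If they all have norm at most $4/\delta$, Stage I is over. Otherwise normalize a longer row to obtain a unit vector $q$ with $\|V^Tq\|<\delta/4$.

For each pricing move of this cycle, choose the sign in $w'=w\pm q$ so that $\|w'\|\ge1$, and price with $y=(w',0)$. The column $(a,h)$ returned has $a^Tw'\le-r$. Hence $a\ne0$ and

$$a^Tw+r\le|a^Tq|=|v^TV^Tq|\le\tfrac14\delta\|v\|,$$

which is (7). By Fact 1 and (4), Stage I is over after at most $60d\log(2/\eta)$ cycles.

At that point $\sum x_j=d/r$, so the artificial items together have $\sum x_j\|a_j\|\le\eta d/r=\delta/8$. Each column of $V$ has norm at least $\delta/4$, since its product with a row of $V^{-1}$ is 1. Hence no artificial item is basic.

Write the weighted sum of the artificial vectors as $Vv$. Then $|v_i|\le1/2$ for every $i$. Delete the artificial items and multiply each basic weight by $1+v_i$. This preserves $\sum a_jx_j=0$, and only true columns remain. Hadamard's inequality for $V^{-1}$ gives $|\det V|\ge(\delta/4)^d$, so the new weights satisfy

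$$\bigl|\det[x_ia_i]_{i\in B}\bigr|\ge(\delta/8)^d,\qquad \sum x_j\le\frac{3d}{2r}. \tag{10}$$

*Stage II corrects the last coordinate.* Let $H=\sum h_jx_j$. If $H=0$, normalizing the weights solves (1). Otherwise reverse the last coordinate axis if necessary, so that $H>0$. Give each column the cost $c_j=h_j+r$. Then

$$\rho=H+r\sum x_j.$$

Run cycles, pricing with $y=(w,1)$, and stop the moment $H=0$. Until then (3) holds. By (2), the column returned satisfies $a^Tw+h+r\le0$, which implies (7). If it has $a=0$, then $h<0$, and giving it the weight $H/|h|$ finishes at once.

At the start of this stage $\rho\le2\sum x_j\le3d/r$, so (10) gives $\Phi\ge-d\log(24/(\delta r))$. By Fact 1 and (4), $H$ reaches zero within $1+60d\log(24/(\delta r^2))$ cycles. The basic weights are then positive by (8), so normalizing gives an exact solution.

In all there are $O(m\log(m/r))$ cycles, each with at most $\delta^{-2}=O(m^3)$ pricing moves. A reduction move either discards an item or ends a cycle, so the total number of moves is $O(m^4\log(m/r))$. Each move, and the setup of each cycle, costs $O(m^3)$ operations. The routine is called only when at most $2d=2m-2$ columns are held. ∎

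**Comment:** Suppose the routine guarantees only $y^TP\le0$, as it can whenever (1) is feasible. For $0<\epsilon<1$, run the algorithm on the vectors $\frac12(P-\epsilon y/\|y\|)$ with $r=\epsilon/2$. The resulting weights give the true columns a residual of at most $\epsilon$. This takes $O(m^4\log(m/\epsilon))$ iterations and needs no ball in the convex hull.

**A Game with Cuts:** We turn to the lower bounds, which are easier to see in $R^d$. A *cut* is a half-space $\sigma(f^Tz-\beta)\ge0$, where $\|f\|=1$ and $\sigma=\pm1$. A point $z$ *clears* the cut if $\sigma(f^Tz-\beta)\ge1$.

A player starts with no cuts and holds at most $k-1$ at the start of each round. A round has four steps.

1. An adversary names a hyperplane $f^Tz=\beta$.
2. The player takes one of its two sides as a new cut.
3. The adversary exhibits a point $z$, at distance exactly 1 from this hyperplane, that clears all the cuts now held.
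4. The player discards.

The adversary *lasts $T$ rounds within radius $R$* if he can ensure $\|z\|\le R$ in each of the first $T$ rounds.

**Fact 2.** *Let $r\le1/26$ and $R=1/(13r)$. If the adversary lasts $T$ rounds within radius $R$, then $T_k(m,r)>T$.*

**Proof:** We describe the pricing routine for the first $T$ iterations. Afterwards it returns $-y/\|y\|$. Write $y=(w,\omega)$ with $w\in R^d$. The routine returns $Q/\|Q\|$, where $Q$ is chosen as follows.

If $\omega\le\|w\|/2$, take $Q=(-w/\|w\|,1)$, or $Q=(0,1)$ when $w=0$. Then $\|Q\|\le\sqrt2$ and $y^TQ=\omega-\|w\|\le-\|y\|/\sqrt5$, so (2) holds. No round of the game is played.

Otherwise $\omega\ge\|y\|/\sqrt5$, and a round is played. For the hyperplane that the adversary names, let

$$Q_\sigma=\Bigl(\sigma f,\ -\frac{\sigma\beta+1/2}{2R}\Bigr),\qquad\sigma=\pm1.$$

Since $|\beta|\le R+1$ and $R\ge2$, we have $\|Q_\sigma\|\le\sqrt2$. Since $y^T(Q_++Q_-)=-\omega/(2R)$, one of the two signs gives

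$$\frac{y^TQ_\sigma}{\|Q_\sigma\|}\le-\frac{\|y\|}{4\sqrt{10}\,R}\le-r\|y\|.$$

Take $Q=Q_\sigma$, and let the player take side $\sigma$. The player discards this cut when the algorithm discards the column.

Now let $\zeta=(z,2R)$, where $z$ is the adversary's latest point, initially 0. Then $\|\zeta\|\le\sqrt5R$. A held column of the first kind has $\zeta^TQ\ge R$. One of the second kind has $\zeta^TQ_\sigma=\sigma(f^Tz-\beta)-\frac12\ge\frac12$. Hence every convex combination of the held unit columns has norm at least $1/(2\sqrt{10}R)>r$. ∎

The columns returned in a finite run, together with a sufficiently fine finite subset of the sphere, form an instance of (1) that satisfies Dantzig's hypothesis. The argument applies to every run, so randomization does not help.

**Proof of the Necessity Theorem:** The adversary keeps $R^d$ decomposed into mutually orthogonal lines and planes through the origin, called *blocks*. The normal of each held cut lies in one block. The *load* of a block is the number of held cuts that belong to it. A block is *open* if its load is at most its dimension. Write $z_E$ for the component of $z$ in block $E$, and call $\|z_E\|$ the *size* of $E$. Changing $z_E$ affects no cut of another block. At the start, $z=0$ and the blocks are the coordinate axes.

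The adversary can *push* an open line. He orients its unit vector $f$ so that its cut, if it has one, has inward normal $f$. He then names the hyperplane through $z+f$ with normal $f$. If the player takes the side containing $z$, the point stays where it is. Otherwise it moves to $z+2f$. In both cases all held cuts are cleared.

For part (a), the player holds at most $2d-1$ cuts at the start of a round. Some coordinate axis is therefore open, and the adversary pushes it. After $t$ rounds $\|z\|\le2t$, so he lasts $\lfloor R/2\rfloor$ rounds. Fact 2 gives (a).

A push on a line of size $\alpha$ may add about $4\alpha$ to $\|z\|^2$. To prove (b), the adversary pushes only small lines. He renews his supply of them by rotating two large lines until one of the two is almost orthogonal to $z$.

To *merge* two open lines of positive size, he orients their unit vectors $f,f'$ as in a push and replaces them by the plane $E$ that they span. Let $z^0$ be the current value of $z_E$. Put

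$$s=\|z^0\|,\qquad e=z^0/s,\qquad o=z^0+\sqrt2\,(f+f'),$$

and let $e'$ be a unit vector of $E$ orthogonal to $e$. The two hyperplanes through $o$ with normals $e$ and $e'$ are the *walls* of $E$. For as long as this plane remains a block, $z_E$ is one of the four points $o\pm e\pm e'$. Each lies at distance $\sqrt2$ from $o$, so

$$f^Tz_E\ge f^Tz^0,\qquad f'^Tz_E\ge f'^Tz^0,\qquad \|z_E-z^0\|\le2+\sqrt2<4. \tag{11}$$

In particular, all four points clear the cuts inherited from the two lines.

In this plane the adversary names only a *free* wall, meaning one on which no cut is currently held. There is thus never more than one held cut on each wall. Whichever sides the player holds, one of the four points clears them, and it lies at distance 1 from both walls.

If a plane has exactly two held cuts, one on each wall, then its inherited cuts have been discarded. The adversary may then *split* it into the lines spanned by $e$ and $e'$. By (11), their sizes are at most $s+4$ and $4$.

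Let $L=R^{(2/3)^{\ell-1}}\ge1$. At the start of each round, the adversary splits every plane that can be split, and he sets $z_E=0$ on every line of load zero. He then applies the first of these rules that is available.

1. If a plane is open, name one of its free walls.
2. If an open line has size at most $L$, push it.
3. Merge two open lines whose sizes satisfy $\alpha'\le\alpha\le(\alpha')^{3/2}$, and name a wall of the new plane.

In rule 1 a free wall exists, since otherwise the plane would have been split. Two facts complete the proof.

**Fact 3.** *If $\|z\|\le R$, one of the three rules is available.*

Suppose rules 1 and 2 are not. Then no plane is open, and no line has load zero. Every block therefore has load at least its dimension, and every block that is not open has at least one cut more. So at most $k-1-d$ blocks fail to be open, and each has dimension at most 2. The number of open lines is at least

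$$d-2(k-1-d)=3m-2k-1=\ell.$$

Take $\ell$ of them, with sizes $L<\alpha_1\le\dots\le\alpha_\ell$. If rule 3 were also unavailable, we would have $\alpha_{i+1}>\alpha_i^{3/2}$ for all $i<\ell$. This gives $\alpha_\ell>L^{(3/2)^{\ell-1}}=R$, a contradiction. ∎

**Fact 4.** *After $t$ rounds, $\|z\|^2\le CLt$, where $C$ is an absolute constant.*

Let $\varphi(\alpha)=\alpha^2+48\alpha^{3/2}$. Assign the value $\varphi(\alpha)$ to a line of size $\alpha$. Assign $\varphi(s+4)+\varphi(4)$ to a plane, where $s$ is the number fixed at its creation. Let $\Psi$ be the sum of these values. It starts at zero, and $\|z\|^2\le\Psi$ by (11).

Splitting a plane, setting a component to zero and naming a wall do not increase $\Psi$. A push increases it by at most $\varphi(L+2)-\varphi(L)=O(L)$.

For a merge, put $\kappa=(\alpha')^{3/2}$. Then $s^2=\alpha^2+(\alpha')^2$ and $s\le\sqrt2\,\alpha\le\sqrt2\,\kappa$. By the concavity of the power $3/4$,

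$$s^{3/2}\le\alpha^{3/2}+\tfrac34\alpha^{-1/2}(\alpha')^2\le\alpha^{3/2}+\tfrac34\kappa.$$

Also $(s+4)^{3/2}\le s^{3/2}+6\sqrt{s+4}$. The increase in $\Psi$ is therefore at most

$$(8\sqrt2-12)\,\kappa+288\sqrt{\sqrt2\,\kappa+4}+16+\varphi(4).$$

Since $8\sqrt2<12$, this is bounded above by an absolute constant. Each round contains at most one push or merge. ∎

By Facts 3 and 4 and induction on the rounds, the adversary lasts $\lfloor R^2/(CL)\rfloor$ rounds within radius $R$. Fact 2 now gives (b) with $c=1/(169C)$. ∎

**Von Neumann's Algorithm with $m+1$ Columns:** It remains to show that the exponent in (b) must stay below 2 in any fixed dimension. We use the fully corrective form of von Neumann's algorithm, a close relative of Wolfe's method [13].

After iteration $t$, let $b^t$ be the point of least norm in the convex hull of the held columns. If $b^t\ne0$, every held column satisfies $P^Tb^t\ge\|b^t\|^2$. By Carathéodory's theorem in the supporting hyperplane, $b^t$ is a positive convex combination of at most $m$ columns for which equality holds. Keep only these, and price with $y=b^t$. The first price vector is arbitrary.

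**Proof of the Fixed Dimension Theorem:** Suppose $\|b^T\|>r$, where $T\ge1$. Put $z_0=0$, $z_t=b^t/\|b^t\|^2$ and $N_t=\|z_t\|^2$, so that $N_T<r^{-2}$.

The vector $z_t$ is a positive combination of the columns kept. Each of these has $P^Tz_t=1$ and $P^Tz_{t+1}\ge1$, so $z_t^T(z_{t+1}-z_t)\ge0$. The entering column has $P^Tz_t\le0$ and $P^Tz_{t+1}\ge1$. Hence

$$N_{t+1}-N_t\ \ge\ \|z_{t+1}-z_t\|^2\ \ge\ 1. \tag{12}$$

This gives $T<r^{-2}$, which is von Neumann's bound.

For the second bound, let $G=2N_T/T\ge2$. Choose $t\in\{0,\dots,T\}$ to minimize $N_t-Gt$. Comparison with $T$ shows that $t\ge T/2$. For $0\le s\le t$, minimality, (12) and the Cauchy–Schwarz inequality give

$$N_t-N_s\le G(t-s),\qquad \|z_t-z_s\|\le(t-s)\sqrt G. \tag{13}$$

Number the columns kept after iteration $t$ as $P_1,\dots,P_p$, from newest to oldest, where $p\le m$. Write $z_t=\sum x_iP_i$ and $X_i=x_1+\dots+x_i$, with $X_0=0$. Suppose that $P_i$ entered at iteration $t-\tau_i+1$. Then $P_i^Tz_s=1$ for $t-\tau_i<s\le t$, and $P_i^Tz_{t-\tau_i}\le0$.

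First take $s=t-\tau_i+1$. The columns $P_i,\dots,P_p$ are orthogonal to $z_t-z_s$, so

$$\tau_i-1\le N_t-N_s=2z_t^T(z_t-z_s)-\|z_t-z_s\|^2\le2X_{i-1}\|z_t-z_s\|-\|z_t-z_s\|^2\le X_{i-1}^2. \tag{14}$$

Next take $s=t-\tau_i$ and put $D=\tau_i\sqrt G\ge1$. Now $P_{i+1},\dots,P_p$ are orthogonal to $z_t-z_s$, while $P_i^T(z_t-z_s)\ge1$. By (13),

$$x_i-DX_{i-1}\le z_t^T(z_t-z_s)=\tfrac12\bigl(N_t-N_s+\|z_t-z_s\|^2\bigr)\le D^2.$$

By (14), $D\le(1+X_{i-1}^2)\sqrt G$. It follows that

$$X_i\le2DX_{i-1}+D^2\le G(1+X_{i-1})^4.$$

Thus $1+X_i\le2G(1+X_{i-1})^4$, and induction gives $X_p\le(2G)^{4^m/3}$. On the other hand,

$$X_p=\sum x_iP_i^Tz_t=N_t\ge t\ge T/2.$$

With $\gamma=3\cdot4^{-m}$ we conclude that $4N_T/T=2G\ge(T/2)^\gamma$, and so $(T/2)^{1+\gamma}<2r^{-2}$. Therefore $T<4r^{-2/(1+\gamma)}\le4r^{-2+\gamma}$. ∎

**A closing remark:** The lower bounds concern a pricing routine about which only (2) is known. They make no claim about exact pricing, or about a stored matrix whose columns can be recalled at will. The constants in the Sufficiency Theorem are large, and we have not analyzed rounding. We have also not determined the order of $T_k$ for capacities between about $3m/2$ and $2m-2$, where it lies between $1/r$ and $1/r^2$. The boundary of polynomial behavior, however, is exact in every dimension: it falls between $2m-2$ and $2m-1$ columns.
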